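\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Taylor Series Expansion for the Multiserver Retrial Queue with One Guard Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the stable Markovian retrial queue with $c$ channels, one of which is reserved for handover calls and retrial calls. Kajiwara and Phung-Duc showed that the nonzero elements of its $n$th rate matrix have asymptotic expansions to every order in $1/n$, and they gave recursions for the coefficients. We prove their theorem, including the recursions, by a short argument. After a rescaling, the equations for the rate matrices are triangular up to terms that carry a factor $1/n$. Each pass through them therefore gains one order, first in a crude bound and then in the expansion. As an application, we determine the tail asymptotics of the joint stationary distribution up to one positive constant, which sharpens the known upper bound.
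\end{abstract}

\section{Introduction}

The subject of this paper is a multiserver retrial queue with a guard channel. In a retrial queue, a call that cannot be served waits in an orbit and tries again later. In a cellular network, a guard channel is capacity withheld from fresh calls in order to protect calls handed over from neighbouring cells. Tran-Gia and Mandjes~\cite{TM} study models with both features, and Phung-Duc~\cite{survey} surveys the area. Under Markovian assumptions such a queue is a level-dependent quasi-birth-and-death (QBD) process. Its stationary distribution is described by rate matrices $\vc{R}^{(n)}$, where $n$ is the orbit size. No simple formula for them is known for a general number of servers, so one studies them for large $n$.

Liu and Zhao~\cite{LZ} find the first terms in $1/n$ for the M/M/$c$ retrial queue and deduce tail bounds. Liu et al.~\cite{LWZ} do the same for nonpersistent customers. Phung-Duc~\cite{PD} obtains expansions to every order. In these three papers $\vc{R}^{(n)}$ has one nonzero row. Kajiwara and Phung-Duc~\cite{KP} introduce a model with one guard channel, in which two coupled rows are nonzero. Their main result~\cite[Theorem~3.1]{KP} expands both rows to every order.

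The only proofs of expansions to every order that we know for such queues are those in~\cite{PD} and~\cite{KP}, and they follow the same plan. They find the leading term with an $o(\cdot)$ remainder, improve the remainder to $O(\cdot)$, find the next term, and then treat the general term. Each stage has its own induction over the phases, with explicit coefficients and remainders. In~\cite{KP} this takes three appendices, and every stage is split into four ranges of the phase.

We make two contributions. First, we give a much shorter proof of~\cite[Theorem~3.1]{KP}, in its full form and under the same assumption of positive recurrence. We multiply the element with $k$ idle servers by $n^k$. The resulting system of three equations gains one power of $1/n$ whenever an estimate is substituted into it. This gives the orders of magnitude and the existence of all the expansions without any computation of coefficients. The recursions are read off once, at the end. Second, we show that the stationary probability of $i$ busy servers and $n$ calls in orbit is asymptotic to a positive constant times $n^{\lambda/(c\mu)-c+i}\rho^n$. Here $\lambda$ is the total arrival rate, $\mu$ is the retrial rate and $\rho$ is the traffic intensity. Only an upper bound is proved in~\cite{KP}, where the exact form is left for future work. For queues without a guard channel, exact asymptotics were obtained from generating functions by Kim et al.~\cite{KKK} and Kim and Kim~\cite{KK}.

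Several of our ingredients come from the earlier proofs. The conservation identity in Lemma~\ref{lem:cons} is the key lemma of~\cite{LZ} and appears in~\cite{PD,KP}; we include its proof. The bound on the last column, the order in which the phases are visited, and the binomial series for the shift $n\mapsto n+1$ are also used in~\cite{PD,KP}. Improving an estimate by repeated substitution is a classical device~\cite{dB}. What we add is a rescaled system to which this device applies uniformly. The only outside result used in the proofs is the general matrix-product form of a QBD process, stated as Proposition~\ref{prop:qbd}.

Section~2 describes the model and its rate matrices. Section~3 derives the rescaled system and states the expansion, whose proof is completed in the three short appendices. Section~4 treats the stationary tail, and Section~5 closes with some remarks.

\section{Model and Formulation}

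\subsection{Model}

There are $c\ge1$ servers, and service times are exponential with rate $\nu>0$. Handover calls and fresh calls form Poisson streams with rates $\lambda_1\ge0$ and $\lambda_2\ge0$, where $\lambda=\lambda_1+\lambda_2>0$. A handover call is admitted when at least one server is idle, and a fresh call when at least two are idle. A call that is refused enters the orbit. Each call in orbit retries at rate $\mu>0$ and is admitted when at least one server is idle. All arrival streams, service times and retrial times are independent. We put
\[
\rho=\frac{\lambda}{c\nu},\qquad \Lambda_0=\lambda_2,\qquad \Lambda_1=\lambda .
\]
Thus $\Lambda_s$ is the rate of entry to the orbit when $c-1+s$ servers are busy ($s=0,1$).

\subsection{Level-dependent QBD process}

Let the state $(i,n)$ record the number $i\in\{0,\dots,c\}$ of busy servers (the phase) and the number $n\ge0$ of calls in orbit (the level). This defines an irreducible Markov chain. As in~\cite{KP}, \emph{we assume throughout that it is positive recurrent}. The assumption is equivalent to $\rho<1$~\cite[Lemma~2.1]{KP}, although we do not use that fact. We write $\vc{\pi}_n=(\pi_{0,n},\dots,\pi_{c,n})$ for the stationary probabilities at level $n$, all of which are positive.

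The blocks of the generator from level $n$ to levels $n+1$, $n$ and $n-1$ are denoted by $\vc{Q}_0$, $\vc{Q}_1^{(n)}$ and $\vc{Q}_2^{(n)}$. Their rows and columns are indexed by $0,\dots,c$. We have $\vc{Q}_0=\mathrm{diag}(0,\dots,0,\Lambda_0,\Lambda_1)$, and the other two blocks are zero except for
\begin{align*}
(\vc{Q}_1^{(n)})_{i,i+1}&=\lambda\quad(i\le c-2), & (\vc{Q}_1^{(n)})_{c-1,c}&=\lambda_1,\\
(\vc{Q}_1^{(n)})_{i,i}&=-(\lambda+i\nu+n\mu)\quad(i\le c-1), & (\vc{Q}_1^{(n)})_{c,c}&=-(\lambda+c\nu),\\
(\vc{Q}_1^{(n)})_{i,i-1}&=i\nu\quad(i\ge1), & (\vc{Q}_2^{(n)})_{i,i+1}&=n\mu\quad(i\le c-1).
\end{align*}
The next statement is the standard description of an irreducible positive recurrent level-dependent QBD process, written in our notation.

\begin{prop}[\cite{BT,RT}]\label{prop:qbd}
For $n\ge1$, let $(\vc{N}^{(n)})_{i,j}$ be the expected time spent in $(j,n)$ before the first visit to level $n-1$, starting from $(i,n)$. The rate matrices $\vc{R}^{(n)}=\vc{Q}_0\vc{N}^{(n)}$ form the minimal nonnegative solution of
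\begin{equation}\label{eq:R}
\vc{Q}_0+\vc{R}^{(n)}\vc{Q}_1^{(n)}+\vc{R}^{(n)}\vc{R}^{(n+1)}\vc{Q}_2^{(n+1)}=\vc{O},\qquad n\ge1,
\end{equation}
and $\vc{\pi}_n=\vc{\pi}_{n-1}\vc{R}^{(n)}$.
\end{prop}

By the form of $\vc{Q}_0$, only rows $c-1$ and $c$ of $\vc{R}^{(n)}$ can be nonzero. For $s=0,1$ we denote row $c-1+s$ by $(r_0^{(s,n)},\dots,r_c^{(s,n)})$, and we set $r_{-1}^{(s,n)}=0$. In this row, columns $i\le c-2$ and column $c$ of \eqref{eq:R} read
\begin{align}
(\lambda+i\nu+n\mu)\,r_i^{(s,n)}&=\lambda r_{i-1}^{(s,n)}+(i+1)\nu\, r_{i+1}^{(s,n)}+\tilde r_i^{(s,n)},\qquad 0\le i\le c-2,\label{eq:coli}\\
(\lambda+c\nu)\,r_c^{(s,n)}&=s\lambda+\lambda_1r_{c-1}^{(s,n)}+\tilde r_c^{(s,n)},\label{eq:colc}
\end{align}
where
\[
\tilde r_i^{(s,n)}=(n+1)\mu\left(r_{c-1}^{(s,n)}r_{i-1}^{(0,n+1)}+r_c^{(s,n)}r_{i-1}^{(1,n+1)}\right).
\]
In place of column $c-1$ we use the following identity.

\begin{lem}\label{lem:cons}
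For $s=0,1$ and $n\ge1$,
\begin{equation}\label{eq:cons}
n\mu\sum_{j=0}^{c-1}r_j^{(s,n)}=\Lambda_s .
\end{equation}
\end{lem}

\begin{proof}
The chain jumps from level $n$ to level $n-1$ at rate $n\mu$ in each phase $j<c$, and never in phase $c$. So $n\mu\sum_{j<c}(\vc{N}^{(n)})_{i,j}$ is the expected number of such jumps up to and including the first visit to level $n-1$. By recurrence there is exactly one. Take $i=c-1+s$ and multiply by $\Lambda_s$.
\end{proof}

\section{Taylor series expansion}

This section expands $r_{c-k}^{(s,n)}$, where $k$ counts the idle servers. As in~\cite{KP}, a Taylor series means an asymptotic series as $n\to\infty$ with the parameters of the model fixed. Lemma~\ref{lem:bdd} gives the orders of magnitude, Lemma~\ref{lem:exp} shows that the expansions exist, and Theorem~\ref{theo:main} identifies their coefficients.

Put $t=-1/n$. For $s=0,1$ and $0\le k\le c$, define the nonnegative sequences
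\begin{equation}\label{eq:yw}
y_{s,k}(n)=n^k\,r_{c-k}^{(s,n)},\qquad
w_{s,k}(n)=n^k(n+1)\,r_{c-k-1}^{(s,n+1)}=\frac{y_{s,k+1}(n+1)}{(1-t)^k},
\end{equation}
with $y_{s,c+1}=0$. We omit the argument when it is $n$. In this notation,
\[
n^k\,\tilde r_{c-k}^{(s,n)}=\mu\,(w_{1,k}\,y_{s,0}-t\,w_{0,k}\,y_{s,1}).
\]
Hence \eqref{eq:cons}, equation \eqref{eq:coli} with $i=c-k$ multiplied by $n^{k-1}$, and \eqref{eq:colc} become, respectively,
\begin{align}
\mu\,y_{s,1}&=\Lambda_s+\mu t\sum_{k=2}^{c}(-t)^{k-2}y_{s,k},\label{eq:A}\\
\mu\,y_{s,k}&=(c-k+1)\nu\,y_{s,k-1}+t\,f_{s,k},\qquad 2\le k\le c,\label{eq:B}\\
c\nu\,y_{s,0}&=s\lambda+(\mu w_{1,0}-\lambda)\,y_{s,0}-t\,(\lambda_1+\mu w_{0,0})\,y_{s,1},\label{eq:C}
\end{align}
where
\begin{equation}\label{eq:f}
f_{s,k}=\{\lambda+(c-k)\nu\}\,y_{s,k}+\lambda t\,y_{s,k+1}+\mu t\,w_{0,k}\,y_{s,1}-\mu\,w_{1,k}\,y_{s,0}.
\end{equation}

Two features of this system drive the proof. Read in the order $k=1,2,\dots,c,0$, each equation gives a new unknown in terms of the previous ones, up to a multiple of $t$. (In \eqref{eq:C}, the factor $\mu w_{1,0}-\lambda$ is such a multiple by \eqref{eq:A}.) Moreover, each product of two unknowns contains $y_{s,0}$ or $y_{s,1}$. These two are easy to bound, so the system behaves like a linear one even before the other unknowns are known to be bounded.

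\begin{lem}\label{lem:bdd}
The sequences $y_{s,k}$ $(s=0,1;\ 0\le k\le c)$ are bounded.
\end{lem}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\begin{lem}\label{lem:exp}
For $s=0,1$ and $0\le k\le c$, there are unique real numbers $\theta_0^{(s,k)},\theta_1^{(s,k)},\dots$ such that
\[
y_{s,k}=\sum_{i=0}^{m}\theta_i^{(s,k)}t^i+O(t^{m+1})\qquad\text{for every }m\ge0 .
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Below, $\theta_m^{(s,k)}=0$ when $m<0$ or $k>c$. Empty sums are $0$ and empty products are $1$. We write $(x)_j=x(x+1)\cdots(x+j-1)$, with $(x)_0=1$.

\begin{theo}[Kajiwara and Phung-Duc~{\cite[Theorem~3.1]{KP}}]\label{theo:main}
Let the chain be positive recurrent. For $s=0,1$, $0\le k\le c$ and every $m\ge0$,
\begin{equation}\label{eq:main}
r_{c-k}^{(s,n)}=\sum_{i=0}^{m}\theta_i^{(s,k)}\frac{(-1)^i}{n^{k+i}}+O\!\left(\frac1{n^{k+m+1}}\right),\qquad n\to\infty .
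\end{equation}
The leading coefficients are
\begin{equation}\label{eq:th0}
\theta_0^{(s,0)}=s\rho,\qquad
\theta_0^{(s,k)}=\frac{\Lambda_s}{\mu}\prod_{i=1}^{k-1}\frac{(c-i)\nu}{\mu},\quad 1\le k\le c .
\end{equation}
For $m\ge1$ the coefficients are determined, in the order $k=1,2,\dots,c,0$, by
\begin{align}
\theta_m^{(s,1)}&=\sum_{j=2}^{\min(c,m+1)}(-1)^j\theta_{m+1-j}^{(s,j)},\label{eq:thA}\\
\theta_m^{(s,k)}&=\frac{(c-k+1)\nu}{\mu}\theta_m^{(s,k-1)}
+\frac{\lambda+(c-k)\nu}{\mu}\theta_{m-1}^{(s,k)}
+\frac{\lambda}{\mu}\theta_{m-2}^{(s,k+1)}\notag\\
&\quad+\sum_{j=0}^{m-2}(-1)^j\Phi_j^{(0,k)}\theta_{m-j-2}^{(s,1)}
+\sum_{j=0}^{m-1}(-1)^{j+1}\Phi_j^{(1,k)}\theta_{m-j-1}^{(s,0)},\quad 2\le k\le c,\label{eq:thB}\\
\theta_m^{(s,0)}&=-\frac{\lambda_1}{c\nu}\theta_{m-1}^{(s,1)}
+\frac{\mu}{c\nu}\sum_{j=0}^{m-1}(-1)^{j+1}\Phi_j^{(0,0)}\theta_{m-j-1}^{(s,1)}
+\frac{\mu}{c\nu}\sum_{j=1}^{m}(-1)^j\widetilde\Phi_j^{(1,0)}\theta_{m-j}^{(s,0)},\label{eq:thC}
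\end{align}
where
\[
\Phi_j^{(s,k)}=(-1)^j\sum_{i=0}^{j}\theta_i^{(s,k+1)}\frac{(k+i)_{j-i}}{(j-i)!},\qquad
\widetilde\Phi_j^{(1,0)}=(-1)^j\sum_{i=1}^{j}\theta_i^{(1,1)}\frac{(i)_{j-i}}{(j-i)!}.
\]
\end{theo}

\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\begin{remark}
The case $m=0$ contains Lemmas~3.1 and~3.2 of~\cite{KP}, which are separate steps of the original proof.
\end{remark}

\section{Exact tail asymptotics}

We now apply Theorem~\ref{theo:main} to the stationary distribution. The bound in~\cite{KP} comes from the norms of a product of $2\times2$ matrices. We show instead that phase $c-1$ contributes only $O(n^{-2})$ to the ratio $\pi_{c,n}/\pi_{c,n-1}$, which leaves a scalar product.

\begin{lem}\label{lem:ratio}
We have $\pi_{c-1,n}/\pi_{c,n}=O(1/n)$.
\end{lem}

\begin{proof}
For $n\ge1$, the balance equation at $(c,n)$ is
\[
(\lambda+c\nu)\pi_{c,n}=\lambda\pi_{c,n-1}+\lambda_1\pi_{c-1,n}+(n+1)\mu\,\pi_{c-1,n+1}.
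\]
Using it at levels $n-1$ and $n$ gives, for $n\ge2$,
\[
n\mu\,\pi_{c-1,n}\le(\lambda+c\nu)\,\pi_{c,n-1}\le\frac{(\lambda+c\nu)^2}{\lambda}\,\pi_{c,n}.\qedhere
\]
\end{proof}

\begin{theo}\label{theo:tail}
Let the chain be positive recurrent, and put $\beta=\lambda/(c\mu)$. There is a constant $K\in(0,\infty)$, depending on the parameters of the model, such that for $i=0,1,\dots,c$,
\[
\pi_{i,n}=K\,\frac{c!}{i!}\left(\frac{\nu}{\mu}\right)^{c-i}n^{\beta-c+i}\rho^n\left(1+O\!\left(\frac1n\right)\right),\qquad n\to\infty .
\]
\end{theo}

\begin{proof}
From $\vc{\pi}_n=\vc{\pi}_{n-1}\vc{R}^{(n)}$ and Lemma~\ref{lem:ratio},
\begin{equation}\label{eq:ratio}
\frac{\pi_{c-k,n}}{\pi_{c,n-1}}=r_{c-k}^{(1,n)}+O(1/n)\,r_{c-k}^{(0,n)},\qquad 0\le k\le c .
\end{equation}
Equations \eqref{eq:th0}, \eqref{eq:thA} and \eqref{eq:thC} give $\theta_1^{(1,1)}=(c-1)\nu\lambda/\mu^2$ and
\[
\theta_1^{(1,0)}=-\frac{\lambda_1+\lambda_2}{c\nu}\cdot\frac{\lambda}{\mu}+\frac{\mu\rho}{c\nu}\,\theta_1^{(1,1)}
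=-\rho\,\frac{\lambda}{\mu}+\rho\,\frac{(c-1)\lambda}{c\mu}=-\rho\beta .
\]
Also $r_c^{(0,n)}=O(1/n)$, because $\theta_0^{(0,0)}=0$. So \eqref{eq:ratio} with $k=0$ becomes
\[
\frac{\pi_{c,n}}{\pi_{c,n-1}}=\rho\left(1+\frac{\beta}{n}+O(n^{-2})\right).
\]
The positive sequence $u_n=\pi_{c,n}n^{-\beta}\rho^{-n}$ therefore satisfies $\log u_n-\log u_{n-1}=O(n^{-2})$. Summing gives $u_n=K(1+O(1/n))$ for some $K\in(0,\infty)$.

For general $k$, the right side of \eqref{eq:ratio} is $\theta_0^{(1,k)}n^{-k}(1+O(1/n))$, and \eqref{eq:th0} gives
\[
\theta_0^{(1,k)}=\rho\,\frac{c!}{(c-k)!}\left(\frac{\nu}{\mu}\right)^k .
\]
Multiply by $\pi_{c,n-1}=Kn^\beta\rho^{n-1}(1+O(1/n))$ and put $i=c-k$.
\end{proof}

\begin{cor}[{\cite[Theorem~4.1 and Corollary~4.1]{KP}}]
Let the chain be positive recurrent, and put $a=(c^2\nu+\lambda)/(c\mu)$. Then $\pi_{c-1,n}+\pi_{c,n}=O(n^a\rho^n)$, and $\pi_{i,n}=O(n^{a-c+i}\rho^n)$ for $0\le i\le c$.
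\end{cor}

\begin{proof}
We have $a=\beta+c\nu/\mu>\beta$.
\end{proof}

\begin{remark}
These bounds exceed the true order by the factor $n^{c\nu/\mu}$. In Theorem~\ref{theo:tail}, the division of $\lambda$ into $\lambda_1$ and $\lambda_2$ can affect the leading term only through $K$. The case $\lambda_2=0$ is the ordinary M/M/$c$ retrial queue treated in~\cite{KKK}.
\end{remark}

\section{Concluding Remarks}

We have obtained the full expansion of the rate matrices for the stable retrial queue with one guard channel from nonnegativity and the three equations \eqref{eq:A}--\eqref{eq:C}. Both rows and all orders are handled by the same substitution. The first two terms of the expansion then give the exact order of the stationary tail. The constant $K$ is not evaluated here, and models with several guard channels are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:bdd}}\label{app:A}

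By \eqref{eq:cons} and nonnegativity, $\mu y_{s,k}\le\Lambda_sn^{k-1}$ for $1\le k\le c$. In particular $y_{s,1}$ is bounded and $\mu w_{s,0}\le\Lambda_s$. Then \eqref{eq:C} gives $0\le c\nu\,y_{s,0}\le\lambda+\lambda y_{s,1}$, so $y_{s,0}$ is bounded too.

Suppose that all the $y_{s,k}$ are $O(n^p)$ for an integer $p\ge1$, as is the case for $p=c$. Then all the $w_{s,k}$ are $O(n^p)$. Since $y_{s,0}$ and $y_{s,1}$ are bounded, \eqref{eq:f} shows that $tf_{s,k}=O(n^{p-1})$. Now \eqref{eq:B} gives $y_{s,k}=O(n^{p-1})$ for $k=2,\dots,c$ in turn. We may thus lower $p$ one step at a time until $p=0$. \qed

\section{Proof of Lemma~\ref{lem:exp}}\label{app:B}

For $m\ge0$, let $E_m$ be the set of sequences of the form $P(t)+O(t^m)$ with $P$ a polynomial. Thus $E_0$ consists of the bounded sequences, and $E_{m+1}=\mathbb{R}+tE_m$. The set $E_m$ is closed under sums and products, and it contains the constants, $t$ and $1/(1-t)$. It is also closed under the shift $n\mapsto n+1$, which replaces $t$ by $t/(1-t)$.

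By Lemma~\ref{lem:bdd}, all the $y_{s,k}$ lie in $E_0$. Suppose that they all lie in $E_m$. Then so do all the $w_{s,k}$ and $f_{s,k}$. Equation \eqref{eq:A} gives $\mu y_{s,1}\in\Lambda_s+tE_m\subset E_{m+1}$, and \eqref{eq:B} gives $y_{s,k}\in E_{m+1}$ for $k=2,\dots,c$ in turn. Shifting the relation $\mu y_{1,1}-\lambda\in tE_m$ gives $\mu w_{1,0}-\lambda\in tE_m$, so \eqref{eq:C} gives $y_{s,0}\in E_{m+1}$.

By induction, each $y_{s,k}$ lies in every $E_m$. The coefficients of $1,t,\dots,t^{m-1}$ in an element of $E_m$ are unique, because $t\to0$ through nonzero values. Hence they do not depend on $m$. \qed

\section{Proof of Theorem~\ref{theo:main}}\label{app:C}

Dividing the expansion in Lemma~\ref{lem:exp} by $n^k$ gives \eqref{eq:main}. It remains to find the coefficients. By \eqref{eq:yw} and the binomial series $(1-t)^{-x}=\sum_{l\ge0}(x)_l\,t^l/l!$, the asymptotic series of $w_{s,k}$ is
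\[
\sum_{i\ge0}\theta_i^{(s,k+1)}\,t^i(1-t)^{-k-i}=\sum_{j\ge0}(-1)^j\Phi_j^{(s,k)}t^j .
\]
We substitute these series and those of the $y_{s,k}$ into \eqref{eq:A}--\eqref{eq:C} and compare coefficients.

The constant terms of \eqref{eq:A} and \eqref{eq:B} give \eqref{eq:th0} for $k\ge1$. In particular $\mu\Phi_0^{(1,0)}=\lambda$. Moreover, $\Phi_j^{(1,0)}=\widetilde\Phi_j^{(1,0)}$ for $j\ge1$, since $(0)_j=0$. So $\mu w_{1,0}-\lambda$ has the series $\mu\sum_{j\ge1}(-1)^j\widetilde\Phi_j^{(1,0)}t^j$, and the constant term of \eqref{eq:C} gives $\theta_0^{(s,0)}=s\rho$.

For $m\ge1$, the coefficients of $t^m$ in \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C}, divided by $\mu$, $\mu$ and $c\nu$ respectively, are exactly \eqref{eq:thA}, \eqref{eq:thB} and \eqref{eq:thC}. The last four terms of \eqref{eq:thB} come, in order, from the four terms of \eqref{eq:f}. The only coefficients of order $m$ on the right sides are $\theta_m^{(s,k-1)}$ in \eqref{eq:thB} and $\theta_m^{(1,1)}$ in \eqref{eq:thC}, and all others have lower order. The recursions therefore determine every coefficient in the stated order. \qed

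\end{document}
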